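\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rbd}{rbd}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{The contractive difference-of-convex algorithm needs tameness exactly where the subtracted function is curved}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The contractive difference-of-convex algorithm (cDCA) of He, Dong and Rassias minimizes $f+g-h$ by solving proximal subproblems inexactly. Its whole sequence is known to converge when $\nabla h$ is Lipschitz continuous and a Kurdyka--\L ojasiewicz (KL) inequality holds around a cluster point. We determine where an assumption of this kind is needed. First, we prove finite length when $h$ agrees with a polyhedral function outside a closed set $Z$ and a KL inequality holds for the problem restricted to $Z$. The function $h$ may be nonsmooth, and the iterates may enter and leave $Z$ infinitely often. For polyhedral $h$ this gives convergence for arbitrary convex $f$ and $g$, a uniform length bound and the rate $o(1/k)$ for the objective values. Second, we show that convergence can be destroyed near any point where $h$ is $C^2$ with nonzero Hessian. For definable $h$ and closed definable $Z$ in dimension at least two, the outcome is an exact criterion: definability of $f+g$ on $Z$ guarantees convergence if and only if $h$ is locally polyhedral outside $Z$.
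\end{abstract}

\section{Introduction}

Difference-of-convex (DC) programs are a standard model in nonconvex optimization, with uses in sparse recovery, statistics and clustering; see the survey \cite{LP}. We consider the problem
\begin{equation}\label{DC}
\min_{x\in\R^n}F(x):=f(x)+g(x)-h(x)
\end{equation}
under the standing assumptions of \cite{HDR}. Thus $f:\R^n\to\R$ is convex with an $L_f$-Lipschitz gradient for some $L_f>0$, $g:\R^n\to(-\infty,+\infty]$ is proper, convex and lower semi-continuous, $h:\R^n\to\R$ is convex, and $F$ has bounded sublevel sets.

The difference-of-convex algorithm (DCA) \cite{PL} replaces $h$ by an affine minorant at each iteration. The linearized proximal method (LPM) of Sun et al.\ \cite{Sun} adds a proximal term:
\begin{equation}\label{LPM}
x^{k+1}=\argmin_{x\in\R^n}\Big\{f(x)+g(x)-\langle\eta^k,x\rangle+\frac\lambda2\|x-x^k\|^2\Big\},\qquad \eta^k\in\partial h(x^k).
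\end{equation}
He, Dong and Rassias \cite{HDR} wrote \eqref{LPM} as a fixed point equation for a contraction. Their method, cDCA, stops the Picard iteration as soon as its increment is at most $\delta\|x^k-x^{k-1}\|$. Their main result \cite[Theorem 4.2]{HDR} gives convergence of the whole sequence under two further hypotheses: $\nabla h$ is Lipschitz continuous on the convex hull of the iterates, and an auxiliary function $F(x)+\tau\|x-y\|^2$ has the Kurdyka--\L ojasiewicz (KL) property at $(\hat x,\hat x)$ for a cluster point $\hat x$.

Related results follow the same KL scheme \cite{ABS,Ochs}. Wen et al.\ \cite{Wen} treated the proximal DCA with extrapolation, and Le Thi et al.\ \cite{LHP} treated DCA with subanalytic data. Banert and Bo\c t \cite{BB} and Liu et al.\ \cite{LPT} dispensed with the smoothness of $h$ by using potentials that contain the conjugate $h^*$. Yang et al.\ \cite{YHT} analyzed an inexact Bregman method, one of whose stopping rules also uses the preceding step. Recently, Le Thi et al.\ \cite{LHP26} obtained convergence to directional stationary points when $h$ is a finite maximum of smooth functions and each piece of the objective satisfies a \L ojasiewicz inequality.

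All these results impose a KL inequality on a full neighborhood of a cluster point. It is usually verified by assuming that all the data are tame, that is, definable in an o-minimal structure. Convexity does not imply it \cite{BDLM}, and a convex loss given by an expectation need not be tame. Some results do without it. Exact DCA, with a fixed choice of subgradients and subproblem solutions, terminates finitely on polyhedral DC programs \cite{PL}. The exact proximal gradient method on a convex problem generates a self-contracted sequence \cite{BD}, and bounded sequences of this kind have finite length \cite{MP,DDDL,ST}; see \cite{DDD,DT} for relaxations. Neither argument covers cDCA. On the other hand, descent trajectories of smooth functions can fail to converge \cite{AMA}, so some hypothesis is necessary.

In this paper we show that the hypothesis is needed precisely on the set where $h$ is curved.
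\begin{itemize}
\item[(i)] If $h$ agrees with a polyhedral function outside a closed set $Z$, a KL inequality for the problem restricted to $Z$ gives finite length (Theorem \ref{main}). The setting of \cite{HDR} corresponds to $Z=\R^n$ and smooth $h$.
\item[(ii)] If $h$ is polyhedral, cDCA converges under the standing assumptions alone, although $F$ may be nonconvex, nonsmooth and not KL. We also obtain a uniform length bound and a rate (Theorem \ref{poly}).
\item[(iii)] If $n\ge2$ and $h$ is definable, the set where $h$ is not locally polyhedral is the smallest closed definable set on which tameness of $f+g$ guarantees convergence (Theorems \ref{counter} and \ref{char}). In particular, for such $h$, cDCA converges for all $f$ and $g$ if and only if $h$ is polyhedral.
\end{itemize}
The algorithm and its parameter range are those of \cite{HDR}.

Section 2 collects notation and known facts. Section 3 explains the approach and records the basic estimates for cDCA. Section 4 contains the convergence theorems, and Section 5 proves their sharpness. Section 6 closes with some remarks.

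\section{Preliminaries}

We write $\co C$ for the convex hull of a set $C$, $\iota_C$ for its indicator function, and $\omega(x^k)$ for the set of cluster points of $\{x^k\}$. The conjugate of $h$ is $h^*$. The symbol $\partial$ denotes the limiting subdifferential, which is the usual one for convex functions. We use standard facts of convex analysis from \cite{Rock}; in particular, $\partial h$ is compact-valued, locally bounded and upper semi-continuous. A point $x$ is \emph{critical} for \eqref{DC} if $\partial(f+g)(x)\cap\partial h(x)\ne\emptyset$.

A real-valued function is \emph{polyhedral} if it is the maximum of finitely many affine functions. It is \emph{locally polyhedral} at $x$ if it agrees with a polyhedral function near $x$.

\begin{lemma}[\cite{BC}]\label{nonexp}
The mappings $I-\frac{2}{L_f}\nabla f$ and ${\rm Prox}_{\mu g}$, $\mu>0$, are nonexpansive. Moreover, $p={\rm Prox}_{\mu g}(x)$ if and only if $x-p\in\mu\,\partial g(p)$.
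\end{lemma}

\begin{definition}
A \emph{desingularizing function} is a continuous concave function $\phi:[0,\rho)\to\R_+$, $\rho>0$, with $\phi(0)=0$, which is $C^1$ with $\phi'>0$ on $(0,\rho)$. A lower semi-continuous function $\varphi$ has the \emph{KL property} at $\hat z\in{\rm dom}\,\varphi$ if, for some such $\phi$,
\begin{equation}\label{KL}
\phi'(\varphi(z)-\varphi(\hat z))\,\|w\|\ge1
\end{equation}
for all $z$ near $\hat z$ with $0<\varphi(z)-\varphi(\hat z)<\rho$ and all $w\in\partial\varphi(z)$.
\end{definition}

\begin{lemma}[{\cite[Lemma 6]{BST}}]\label{unif}
Let $\varphi$ be proper and lower semi-continuous. If $\varphi$ is constant on a compact set $\Omega$ and has the KL property at each point of $\Omega$, then \eqref{KL} holds with a single $\phi$ on a neighborhood of $\Omega$.
\end{lemma}

We fix an o-minimal structure on the real field \cite{DM} and call a function \emph{definable} if its epigraph belongs to it. The reader may think of semialgebraic sets and functions. Sums and conjugates of definable functions are definable.

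\begin{lemma}\label{tame}
{\rm(i) (\cite{BDLS,ABRS})} A proper lower semi-continuous definable function has the KL property at every point of its domain.

\noindent{\rm(ii) (\cite{DM})} If $h:\R^n\to\R$ and an open set $O$ are definable, then $O$ contains finitely many connected open sets, with union dense in $O$, on each of which $h$ is $C^2$.
\end{lemma}

\section{The algorithm and its local models}

\subsection{Motivation}

Where $h$ is polyhedral, $F$ is convex on each of finitely many polyhedra. It is tempting to use convexity there and a KL inequality elsewhere. There are three obstacles. The errors of the inner loop are not known to be summable, so the usual quasi-Fej\'er argument is unavailable. The values $F(x^k)$ need not decrease. Finally, the iterates may switch forever among the polyhedra and the remaining region, so no single convex function or KL inequality governs a tail of the sequence.

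We attach to each iterate a nearby point at which one of finitely many model functions has a small subgradient. For the points attached to one convex model, we bound the sum of their distances to the convex hulls of their successors. The bound is an arbitrarily small multiple of the length of the \emph{whole} path, plus a constant. Bounds of this form can be added over the models, whatever the switching pattern.

\subsection{Algorithm}

\begin{algorithm}[cDCA \cite{HDR}]\label{alg}\ \par
\noindent Step 0: Choose $x^{-1}\ne x^0$, $\lambda>0$ and $\delta\in(0,2\lambda/L_f)$. Put $\mu=2/(2\lambda+L_f)$ and $k=0$.

\noindent Step 1: Choose any $\eta^k\in\partial h(x^k)$ and any $y_0\in\R^n$. With
\[
T_k(y)={\rm Prox}_{\mu g}\big[(1-\mu\lambda)y-\mu\nabla f(y)+\mu\lambda x^k+\mu\eta^k\big],
\]
compute $y_m=T_k(y_{m-1})$, $m=1,2,\dots$, until $\|y_m-y_{m-1}\|\le\delta\|x^k-x^{k-1}\|$.

\noindent Step 2: Let $x^{k+1}$ be $y_m$ or $T_k(y_m)$. Increase $k$ by one and go to Step 1.
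\end{algorithm}

In \cite{HDR} an outer tolerance test makes the choice in Step 2 and may stop the method. We allow either choice and, as in the analysis there, study infinite runs. We call them \emph{cDCA sequences}. Since $\mu/(1-\mu\lambda)=2/L_f$, Lemma \ref{nonexp} shows that $T_k$ is a contraction. Hence in both cases there is $y^k$ with
\begin{equation}\label{step}
x^{k+1}=T_k(y^k),\qquad\|x^{k+1}-y^k\|\le\delta\|x^k-x^{k-1}\|.
\end{equation}
The exact method \eqref{LPM} is the case where $y_0$ is the fixed point of $T_k$.

Dividing $f,g,h,\eta^k,L_f$ and $\lambda$ by $\lambda$ changes neither the iterates nor the validity of any hypothesis below. \emph{We therefore take $\lambda=1$ from now on.} Put $\sigma=\delta L_f/2\in(0,1)$ and, for $k\ge1$,
\begin{gather*}
a_k=\|x^k-x^{k-1}\|,\qquad E_k=F(x^k)+\frac{\sigma^2}{2}a_k^2,\\
F_k(x)=f(x)+g(x)-h(x^k)-\langle\eta^k,x-x^k\rangle.
\end{gather*}
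The function $F_k$ is convex, $F_k\ge F$, and $F_k(x^k)=F(x^k)<\infty$. Parts (i) and (ii) of the next lemma are essentially \cite[Theorem 4.1]{HDR}.

\begin{lemma}\label{basic}
Every cDCA sequence has the following properties.

\noindent{\rm(i)} For $k\ge1$ there is $r^k\in\partial F_k(x^{k+1})$ with $\|r^k+x^{k+1}-x^k\|\le\sigma a_k$, and
\begin{equation}\label{desc}
E_k-E_{k+1}\ge\frac{1-\sigma^2}{2}a_{k+1}^2 .
\end{equation}
{\rm(ii)} The sequence is bounded, $E_k$ decreases to a finite limit $E_*$, and each $\hat x\in\omega(x^k)$ is critical with $F(\hat x)=E_*$.

\noindent{\rm(iii)} For $k\ge2$ put $s_k=\sqrt{E_{k-1}-E_{k+1}}$. There is $M_0\ge1$, depending only on $\sigma$, such that $a_{k+1}\le M_0s_k$, $\|r^k\|\le M_0s_k$ and
\begin{equation}\label{lower}
F_k(x)\ge E_k-M_0s_k^2-\tfrac12\|x-x^k\|^2\qquad\forall x\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
(i) By \eqref{step} and Lemma \ref{nonexp}, the vector
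\[
r^k=x^k-x^{k+1}+\tfrac{L_f}{2}(y^k-x^{k+1})-\nabla f(y^k)+\nabla f(x^{k+1})
\]
lies in $\partial F_k(x^{k+1})$, and $\|r^k+x^{k+1}-x^k\|\le\frac{L_f}{2}\|y^k-x^{k+1}\|\le\sigma a_k$. In particular,
\begin{equation}\label{sub}
F_k(x)\ge F(x^{k+1})+\langle r^k,x-x^{k+1}\rangle\qquad\forall x\in\R^n.
\end{equation}
Taking $x=x^k$ gives $F(x^k)-F(x^{k+1})\ge a_{k+1}^2-\sigma a_ka_{k+1}\ge\frac12a_{k+1}^2-\frac{\sigma^2}{2}a_k^2$, which is \eqref{desc}.

(ii) For $k\ge1$ the iterates lie in the compact set $\{F\le E_1\}$, on which $F$ is bounded below. So $E_*$ is finite, $a_k\to0$, $r^k\to0$ and $F(x^k)\to E_*$. Take a subsequence along which $x^k\to\hat x$ and $\eta^k\to\hat\eta\in\partial h(\hat x)$. Since $r^k+\eta^k\in\partial(f+g)(x^{k+1})$, we get $\hat\eta\in\partial(f+g)(\hat x)$. Along this subsequence $F_k(\hat x)\to F(\hat x)$, so \eqref{sub} gives $F(\hat x)\ge E_*$. Lower semi-continuity gives the reverse inequality.

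(iii) By \eqref{desc}, $a_k+a_{k+1}\le cs_k$ with $c=2/\sqrt{1-\sigma^2}$. Hence $\|r^k\|\le cs_k$ and
\begin{gather*}
F(x^{k+1})\ge E_k-(1+\tfrac12c^2)s_k^2,\\
|\langle r^k,x-x^{k+1}\rangle|\le cs_k(cs_k+\|x-x^k\|)\le\tfrac32c^2s_k^2+\tfrac12\|x-x^k\|^2.
\end{gather*}
By \eqref{sub}, the constant $M_0=1+2c^2$ works.
\end{proof}

The next lemma turns a bound like \eqref{lower} into a point with a small subgradient.

\begin{lemma}\label{prox}
Let $k\ge2$ and $\nu>0$. Let $\varphi$ be lower semi-continuous on a Euclidean space, and suppose that $\varphi(\zeta)\le E_k$ and $\varphi\ge E_k-M_0s_k^2-\nu\|\cdot-\zeta\|^2$. Then there are $z$ and $w\in\partial\varphi(z)$ with
\[
E_k-2M_0s_k^2\le\varphi(z)\le E_k,\quad\|z-\zeta\|\le\sqrt{M_0/\nu}\;s_k,\quad\|w\|\le4\sqrt{\nu M_0}\;s_k.
\]
\end{lemma}

\begin{proof}
The function $\varphi+2\nu\|\cdot-\zeta\|^2$ is coercive, so it has a minimizer $z$, and $w=4\nu(\zeta-z)\in\partial\varphi(z)$. We have $\varphi(z)+2\nu\|z-\zeta\|^2\le E_k$. Combined with the lower bound on $\varphi$, this gives $\nu\|z-\zeta\|^2\le M_0s_k^2$, and the three estimates follow.
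\end{proof}

\section{Convergence analysis}

We begin with an inequality for arbitrary finite sequences of points. The idea of following the support function of a growing convex hull goes back to Manselli and Pucci \cite{MP}; see also \cite{DDDL}. Here no self-contractedness or angle condition is assumed.

\begin{lemma}\label{hull}
For each $\theta>0$ there is a constant $C(n,\theta)$ such that all $y_0,\dots,y_N\in\R^n$ satisfy
\[
\sum_{j=1}^N\dist\big(y_j,\co\{y_0,\dots,y_{j-1}\}\big)\le\theta\Lambda+C(n,\theta)D,
\]
where $\Lambda=\sum_{j=1}^N\|y_j-y_{j-1}\|$ and $D=\diam\{y_0,\dots,y_N\}$.
\end{lemma}

\begin{proof}
Let $H_j(u)=\max_{i\le j}\langle u,y_i\rangle$. For a nonempty compact set $A\subset\R^n$ define
\[
\Psi_j^A(x)=\max_{u\in A}\{\langle u,x\rangle-H_j(u)\},\qquad
\Gamma(A)=\sum_{j=1}^N\big[\Psi_{j-1}^A(y_j)-\Psi_j^A(y_j)\big].
\]
Each summand is nonnegative, and $\Psi_j^{A\cup A'}=\max\{\Psi_j^A,\Psi_j^{A'}\}$. Therefore
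\begin{equation}\label{subadd}
\Gamma(A\cup A')\le\Gamma(A)+\Gamma(A').
\end{equation}
For $A=[-1,1]^n$ we have $\Psi_j^A(y_j)=0$. Since this cube contains the unit ball, we also have $\Psi_{j-1}^A(y_j)\ge\dist(y_j,\co\{y_0,\dots,y_{j-1}\})$. It thus suffices to prove, for $d=0,\dots,n$ and every $\theta>0$, that
\begin{equation}\label{ind}
\Gamma(A)\le\theta\Lambda+C_d(n,\theta)D\quad\text{for every $d$-dimensional cube }A\subset[-1,1]^n.
\end{equation}
We use induction on $d$. For $d=0$, $\Gamma(\{u\})=H_N(u)-H_0(u)\le\sqrt n\,D$.

Let $d\ge1$. Cut $A$ into $p^d$ congruent cubes $Q$, where $p=\lceil4\sqrt n/\theta\rceil$, so that $\diam Q\le\theta/2$. Write $\rbd Q$ for the relative boundary of $Q$, and put
\[
R_j^Q=\Psi_j^Q-\Psi_j^{\rbd Q}\ge0,\qquad R_j=\sum_QR_j^Q.
\]
If $u_Q$ is the center of $Q$, both $\Psi_j^Q-\langle u_Q,\cdot\rangle$ and $\Psi_j^{\rbd Q}-\langle u_Q,\cdot\rangle$ are $\frac\theta4$-Lipschitz. So $R_j^Q$ is $\frac\theta2$-Lipschitz.

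We claim that, for given $j$ and $x$, at most one number $R_j^Q(x)$ is positive. Suppose that $R_j^Q(x)>0$. The concave function $\psi(u)=\langle u,x\rangle-H_j(u)$ then attains its maximum over $Q$ at a relative interior point $u_0$, and $\psi<\psi(u_0)$ on $\rbd Q$. If $u\in A$ is not in the relative interior of $Q$, the segment $[u_0,u]$ meets $\rbd Q$, and concavity forces $\psi(u)<\psi(u_0)$. So every maximizer of $\psi$ over $A$ lies in the relative interior of $Q$. These relative interiors are disjoint, which proves the claim.

Consequently $R_j=\max_QR_j^Q$ is $\frac\theta2$-Lipschitz. As $R_0(y_0)=0$ and $R_N\ge0$,
\begin{align*}
\sum_Q\big[\Gamma(Q)-\Gamma(\rbd Q)\big]&=\sum_{j=1}^N\big[R_{j-1}(y_j)-R_j(y_j)\big]\\
&\le\sum_{j=1}^N\big[R_{j-1}(y_j)-R_{j-1}(y_{j-1})\big]\le\frac\theta2\Lambda.
\end{align*}
By \eqref{subadd}, $\Gamma(A)$ is at most $\frac\theta2\Lambda$ plus the sum of $\Gamma$ over the $2dp^d$ facets of the cubes $Q$, counted with multiplicity. The induction hypothesis, applied to these facets with $\theta/(4dp^d)$ in place of $\theta$, gives \eqref{ind}.
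\end{proof}

We next prove a finite-length criterion in which convex steps and KL steps may alternate in any order. It is a statement about sequences and does not refer to cDCA.

\begin{lemma}\label{crit}
Let $\{x^k\}\subset\R^n$ have a cluster point $\hat x$, and let $U$ be a neighborhood of $\hat x$. Let $\{E_k\}_{k\ge1}$ be nonincreasing with finite limit $E_*$, and put $s_k=\sqrt{E_{k-1}-E_{k+1}}$. Fix $M\ge1$, a desingularizing function $\phi$ and proper convex functions $\varphi_1,\dots,\varphi_m$ on $\R^n$. Suppose that, for all large $k$, $\|x^{k+1}-x^k\|\le Ms_k$ and, if $x^k\in U$, there is $v_k\in[E_k-Ms_k^2,E_k]$ satisfying one of the following conditions:
\begin{itemize}
\item[{\rm(K)}] $v_k\le E_*$ or $Ms_k\,\phi'(v_k-E_*)\ge1$;
\item[{\rm(C$_i$)}] $v_k=\varphi_i(z^k)$, where $\|z^k-x^k\|\le Ms_k$ and some $w^k\in\partial\varphi_i(z^k)$ has $\|w^k\|\le Ms_k$ {\rm(}$1\le i\le m${\rm)}.
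\end{itemize}
Then $\sum_ks_k<\infty$. If the hypotheses hold for all $k\ge2$ with $U=\R^n$ and {\rm(K)} is never used, then
\begin{equation}\label{quant}
\sum_{k\ge2}s_k\le C\big(\diam\{x^k:k\ge2\}+\sqrt{E_1-E_*}\big),
\end{equation}
where $C$ depends only on $n$, $m$ and $M$.
\end{lemma}

\begin{proof}
We consider only indices large enough for the hypotheses to hold and, if (K) is used, for $E_{k-1}-E_*$ to lie in the domain of $\phi$. Assign one valid type, (K) or (C$_i$), to each $k$ with $x^k\in U$. For the other indices set $v_k=E_k$. Define
\[
t_k=\sup_{j\ge k}v_j,\qquad\Delta_k=t_k-t_{k+1}\ge0.
\]
Since $v_k\to E_*$, we have $E_*\le t_k\le E_k$. Moreover,
\begin{equation}\label{record}
\Delta_k>0\quad\Longrightarrow\quad v_k=t_k>E_*\ \text{ and }\ v_j\le v_k-\Delta_k\ \ \forall j>k.
\end{equation}

\emph{Step 1: a lower bound for $\sum\sqrt{\Delta_k}$.} Let $q=\sqrt{M/(M+1)}$. From $t_k\ge v_k\ge E_{k+1}-M(E_{k-1}-E_{k+1})$ we get $E_{k+1}-t_k\le q^2(E_{k-1}-t_k)$. Thus the numbers $\pi_k=\sqrt{E_{k-1}-t_{k+1}}$ satisfy $\pi_k\ge s_k$ and
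\[
\pi_{k+2}^2=E_{k+1}-t_k+\Delta_k+\Delta_{k+1}+\Delta_{k+2}\le q^2\pi_k^2+\Delta_k+\Delta_{k+1}+\Delta_{k+2}.
\]
Take square roots and sum over $a\le k\le b-2$. Since $\pi_a,\pi_{a+1}\le\sqrt{E_{a-1}-E_*}$, we obtain for all $b\ge a$
\begin{equation}\label{low}
(1-q)\sum_{k=a}^bs_k\le2\sqrt{E_{a-1}-E_*}+3\sum_{k=a}^b\sqrt{\Delta_k}.
\end{equation}

\emph{Step 2: an upper bound.} Let $\mathcal K$ be a finite set of indices with $x^k\in U$, with least element $a$. Put $e=E_{a-1}-E_*$ and $S=\sum_{k\in\mathcal K}s_k$. Let $\Lambda$ and $D$ be the length and the diameter of the polygon through the points $x^k$, $k\in\mathcal K$, taken in order. We claim that, for every $\varepsilon>0$,
\begin{equation}\label{up}
\sum_{k\in\mathcal K}\sqrt{\Delta_k}\le\varepsilon(S+\Lambda)+C_\varepsilon\big(D+\sqrt e+\phi(e)\big),
\end{equation}
where $C_\varepsilon$ depends only on $n,m,M,\varepsilon$, and the term $\phi(e)$ is absent if (K) is not used.

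Only the indices with $\Delta_k>0$ matter. For such an index of type (K), put $b_k=\phi(t_k-E_*)-\phi(t_{k+1}-E_*)$. Concavity gives $b_k\ge\phi'(t_k-E_*)\Delta_k$, so by \eqref{record},
\begin{equation}\label{gain}
\Delta_k\le Ms_kb_k.
\end{equation}
These $b_k$ sum to at most $\phi(e)$.

Let $\mathcal K_i$ be the set of $k\in\mathcal K$ of type (C$_i$) with $\Delta_k>0$. Its last element, if there is one, contributes at most $\sqrt e$ to the left side of \eqref{up}. For any other $k\in\mathcal K_i$, put
\[
b_k=\dist\big(z^k,\co\{z^j:j\in\mathcal K_i,\ j>k\}\big).
\]
By \eqref{record} and convexity, $\varphi_i\le v_k-\Delta_k$ on this convex hull. The subgradient inequality at $z^k$ then gives \eqref{gain} again. The polygon through the points $z^k$, $k\in\mathcal K_i$, has length at most $\Lambda+2MS$ and diameter at most $D+2M\sqrt e$. By Lemma \ref{hull}, applied in reverse order, the numbers $b_k$ of type (C$_i$) sum to at most
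\[
B:=\theta(\Lambda+2MS)+C(n,\theta)(D+2M\sqrt e).
\]
Inequality \eqref{gain} implies $\sqrt{\Delta_k}\le\frac\varepsilon2s_k+\frac{M}{2\varepsilon}b_k$. Hence
\[
\sum_{k\in\mathcal K}\sqrt{\Delta_k}\le m\sqrt e+\frac\varepsilon2S+\frac{M}{2\varepsilon}\big(\phi(e)+mB\big),
\]
and the choice $\theta=\varepsilon^2/(2mM^2)$ proves \eqref{up}.

\emph{Step 3: conclusion.} Suppose that $\sum_ks_k=\infty$. Choose $R>0$ such that $U$ contains the closed ball of radius $(2M+1)R$ about $\hat x$. Since $s_k\to0$ and $\hat x$ is a cluster point, there are successive disjoint intervals of indices $J_1,J_2,\dots$ such that each $J_l$ and its first element $a$ satisfy
\[
\|x^a-\hat x\|\le R,\qquad R\le\sum_{k\in J_l}s_k\le2R,\qquad2\sqrt{E_{a-1}-E_*}\le\tfrac12(1-q)R.
\]
All $x^k$ with $k\in J_l$ lie in that ball. For $\mathcal K=J_1\cup\dots\cup J_T$ we have $S\le2RT$, $D\le(4M+2)R$ and, counting the jumps between the intervals, $\Lambda\le(6M+2)RT$. The number $e$ does not depend on $T$. Applying \eqref{low} to each $J_l$ and \eqref{up} to $\mathcal K$ gives
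\[
\tfrac16(1-q)RT\le\sum_{k\in\mathcal K}\sqrt{\Delta_k}\le\varepsilon(6M+4)RT+O(1)\qquad(T\to\infty).
\]
This is false for small $\varepsilon$. Hence $\sum_ks_k<\infty$.

For \eqref{quant}, take $\mathcal K=\{2,\dots,b\}$, so that $\Lambda\le MS$. Combine \eqref{low} and \eqref{up} with $\varepsilon=(1-q)/(6M+6)$, absorb the term in $S$, and let $b\to\infty$.
\end{proof}

We can now prove the main convergence theorem. For a closed set $Z\subset\R^n$ define
\[
\Phi_Z(x,\eta)=f(x)+g(x)+\iota_Z(x)-\langle x,\eta\rangle+h^*(\eta).
\]
For $Z=\R^n$ this is the primal-dual function underlying \cite{BB,LPT}. It does not involve the values of $f+g$ outside $Z$.

\begin{theorem}\label{main}
Let $\{x^k\}$ be a cDCA sequence and $\hat x\in\omega(x^k)$. Suppose that $h=h_0$ on $U\setminus Z$, where $h_0$ is polyhedral, $U$ is an open neighborhood of $\hat x$, and $Z$ is closed and possibly empty. If $\hat x\in Z$, suppose also that one of the following holds:
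\begin{itemize}
\item[{\rm(a)}] $\Phi_Z$ has the KL property at each point of $\{\hat x\}\times\partial h(\hat x)$;
\item[{\rm(b)}] $h$ has a Lipschitz gradient near $\hat x$, and $F+\iota_Z$ has the KL property at $\hat x$.
\end{itemize}
Then $\sum_k\big(\|x^{k+1}-x^k\|+\|r^k\|\big)<\infty$, and $\{x^k\}$ converges to the critical point $\hat x$.
\end{theorem}

\begin{proof}
By Lemma \ref{basic}, it suffices to verify the hypotheses of Lemma \ref{crit}. We may shrink $U$. In particular, if $\hat x\notin Z$ we assume $U\cap Z=\emptyset$.

\emph{Case 1: $x^k\in U\setminus Z$.} Write $h_0=\max_{1\le j\le p}\ell_j$ with $\ell_j$ affine. For nonempty $I\subset\{1,\dots,p\}$ put
\[
P_I=\{x:\ell_j(x)=h_0(x)\ \ \forall j\in I\},\qquad\varphi_I=f+g-h_0+\iota_{P_I}.
\]
The set $P_I$ is a polyhedron on which $h_0$ is affine, so $\varphi_I$ is convex and lower semi-continuous. The proper functions among the $\varphi_I$ form our finite family.

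Let $I$ be the set of indices active at $x^k$. Since $h=h_0$ near $x^k$, we have $\eta^k\in\co\{\nabla\ell_j:j\in I\}$. Hence $h(x^k)+\langle\eta^k,\cdot-x^k\rangle$ is a convex combination of the $\ell_j$, $j\in I$, and it equals $h_0$ on $P_I$. In other words,
\begin{equation}\label{face}
\varphi_I=F_k+\iota_{P_I},
\end{equation}
whichever subgradient $\eta^k$ was chosen. By \eqref{lower}, Lemma \ref{prox} applies to $\varphi_I$ with $\zeta=x^k$ and $\nu=\frac12$. It yields $z^k$, $w^k$ and $v_k=\varphi_I(z^k)$ as in (C$_i$), with $M$ depending only on $\sigma$.

\emph{Case 2: $x^k\in U\cap Z$.} Then $\hat x\in Z$. Assume (a). We have $\Phi_Z(x^k,\eta^k)=F(x^k)\le E_k$. From $h^*(\eta)\ge\langle x^k,\eta\rangle-h(x^k)$ and \eqref{lower},
\begin{align*}
\Phi_Z(x,\eta)&\ge F_k(x)-\langle\eta-\eta^k,x-x^k\rangle\\
&\ge E_k-M_0s_k^2-\|(x,\eta)-(x^k,\eta^k)\|^2.
\end{align*}
Apply Lemma \ref{prox} to $\Phi_Z$ with $\zeta=(x^k,\eta^k)$ and $\nu=1$. Let $z,w$ be the resulting pair and put $v_k=\Phi_Z(z)$.

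On the compact set $\Omega=\{\hat x\}\times\partial h(\hat x)$ we have $\Phi_Z=F(\hat x)=E_*$. By Lemma \ref{unif}, a single $\phi$ serves within some distance $\varepsilon_0>0$ of $\Omega$. Since $\partial h$ is upper semi-continuous, we may shrink $U$ so that $\dist((x,\eta),\Omega)<\varepsilon_0/2$ for all $x\in U$ and $\eta\in\partial h(x)$. For large $k$ we then have $\dist(z,\Omega)<\varepsilon_0$ and $v_k-E_*<\rho$. So either $v_k\le E_*$ or $\phi'(v_k-E_*)\|w\|\ge1$. Since $\|w\|\le4\sqrt{M_0}\,s_k$, condition (K) holds.

Now assume (b). Let $\nabla h$ be $L_h$-Lipschitz on a closed ball $B$ about $\hat x$, and take $U\subset B$. The function $\varphi=F+\iota_{Z\cap B}$ has the KL property at $\hat x$ and satisfies $\varphi(\hat x)=E_*$, $\varphi(x^k)\le E_k$ and $\varphi\ge F_k-\frac{L_h}{2}\|\cdot-x^k\|^2$. Lemma \ref{prox} applies with $\zeta=x^k$ and $\nu=(1+L_h)/2$. For small $U$ and large $k$ it gives (K) in the same way.

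In both cases the constants are independent of $k$, so Lemma \ref{crit} applies.
\end{proof}

\begin{remark}
The KL property of $F(x)+\tau\|x-y\|^2$ at $(\hat x,\hat x)$ implies that of $F$ at $\hat x$, as one sees by taking $y=x$. Thus (b) with $Z=\R^n$ recovers \cite[Theorem 4.2]{HDR} when $\nabla h$ is Lipschitz near $\hat x$. If $\nabla h$ is only Lipschitz on the convex hull of the iterates, as allowed there, Lemma \ref{crit} applies directly with $v_k=F(x^{k+1})$. Indeed, $r^k+\nabla h(x^k)-\nabla h(x^{k+1})\in\partial F(x^{k+1})$ has norm $O(s_k)$. Condition (a) with $Z=\R^n$ gives the analogue for cDCA of the results in \cite{BB,LPT}. The new content of Theorem \ref{main} is that nothing beyond the standing assumptions is asked of $f+g$ outside $Z$, even when $\hat x$ lies on the boundary of $Z$.
\end{remark}

For polyhedral $h$ the conclusion is unconditional and quantitative.

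\begin{theorem}\label{poly}
Let $h$ be the maximum of $p$ affine functions. Then every cDCA sequence converges to a critical point $\hat x$, and the following hold.

\noindent{\rm(i)} There is a constant $C$, depending only on $n$, $p$ and $\sigma$, such that
\[
\sum_{k\ge2}\big(\|x^{k+1}-x^k\|+\|r^k\|\big)\le C\Big(\diam\{F\le E_1\}+\sqrt{E_1-\min F}\Big).
\]
{\rm(ii)} $|F(x^k)-F(\hat x)|=o(1/k)$.
\end{theorem}

\begin{proof}
Take $Z=\emptyset$ and $U=\R^n$. Case 1 of the preceding proof covers all $k\ge2$, with fewer than $2^p$ convex functions. So convergence and (i) follow from \eqref{quant} and Lemma \ref{basic}.

For large $k$, each affine piece active at $x^k$ is active at $\hat x$. Then \eqref{face} gives $F_k(\hat x)=F(\hat x)$. Put $e_k=E_k-F(\hat x)\ge0$. By \eqref{sub},
\[
e_{k+1}\le\|r^k\|\,\|x^{k+1}-\hat x\|+\tfrac{\sigma^2}{2}a_{k+1}^2\le\varepsilon_ks_k
\]
with $0<\varepsilon_k\to0$. That is, $e_{k+1}^2\le\varepsilon_k^2(e_{k-1}-e_{k+1})$. Suppose that all $e_k$ are positive. Considering the cases $e_{k-1}\le2e_{k+1}$ and $e_{k-1}>2e_{k+1}$, we find
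\[
\frac1{e_{k+1}}-\frac1{e_{k-1}}\ge\min\Big\{\frac1{2\varepsilon_k^2},\frac1{2e_{k+1}}\Big\}\to\infty.
\]
Hence $e_k=o(1/k)$, which also holds if some $e_k$ vanishes. Finally, \eqref{desc} gives $-\frac{\sigma^2}{1-\sigma^2}e_{k-1}\le F(x^k)-F(\hat x)\le e_k$.
\end{proof}

\begin{remark}
The norm $\|r^k\|$ bounds the criticality residual $\dist(\eta^k,\partial(f+g)(x^{k+1}))$. By (i), the best residual in $N$ outer iterations is $O(1/N)$, with a constant that depends on $f$ and $g$ only through $\sigma$ and the displayed diameter and gap. The descent inequality \eqref{desc} alone gives $O(1/\sqrt N)$. Our constant grows very quickly with $n$.
\end{remark}

\section{Sharpness}

We now show that curvature of $h$ in a single direction, in an arbitrarily small region, can destroy convergence. Nonconvergent descent paths for specially built functions are known \cite{AMA,BP}. Here $h$ is prescribed and its Hessian may have rank one. We build $g$ as a supremum of affine functions, as in the integration of cyclically monotone relations \cite[Section 24]{Rock}.

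\begin{theorem}\label{counter}
Let $n\ge2$, and let $h:\R^n\to\R$ be convex and $C^2$ near a point $\bar x$ with $\nabla^2h(\bar x)\ne0$. For every neighborhood $W$ of $\bar x$ there is a convex function $g:\R^n\to\R$ such that, with $f=0$,
\begin{itemize}
\item[{\rm(i)}] $F=g-h$ agrees outside $W$ with a strongly convex quadratic;
\item[{\rm(ii)}] the exact method \eqref{LPM} has a sequence in $W$ that does not converge.
\end{itemize}
This sequence is a cDCA sequence for every $L_f>0$ and every admissible $\delta$.
\end{theorem}

\begin{proof}
Choose $R>0$ such that the open ball of radius $2R$ about $\bar x$ lies in $W$, and $h$ is $C^2$ with an $L$-Lipschitz gradient on it. Let $B$ be the concentric open ball of radius $R$. The map $Y(x)=x+\nabla h(x)$ is injective with invertible derivative. It is therefore a $C^1$ diffeomorphism of $B$ onto an open set $V$; let $X$ be its inverse. With $\kappa=1/(1+L)$, monotonicity of $\nabla h$ gives
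\begin{equation}\label{angle}
\langle Y(x)-Y(x'),x-x'\rangle\ge\|x-x'\|^2\ge\kappa\|Y(x)-Y(x')\|\,\|x-x'\|
\end{equation}
for $x,x'\in B$.

\emph{Step 1: an oscillating polygon.} Some component $u$ of the $C^1$ map $\nabla h\circ X$ has a nonzero gradient at $\bar y=Y(\bar x)$. So $u-u(\bar y)$ is the first coordinate of a $C^1$ chart in $V$ centered at $\bar y$. For small $\alpha>0$, let $\chi:[0,\infty)\to V$ be the curve given in this chart by
\[
t\mapsto\alpha(-e^{-t},\sin t,0,\dots,0).
\]
Then $\langle\nabla u(\chi(t)),\chi'(t)\rangle>0$ for all $t$. Subdivide each interval $[l\pi/2,(l+1)\pi/2]$ so finely that every inscribed chord lies in $V$, the function $u$ increases strictly along it, and its unit direction is within $\kappa/4$ of the unit tangents at its two ends. This is possible by uniform continuity on each interval. We obtain a nonconvergent sequence of vertices $q_0,q_1,\dots$ such that the unit directions $d_j$ of the edges $[q_j,q_{j+1}]$ satisfy $\|d_{j+1}-d_j\|\le\kappa/2$.

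Put $p_j=X(q_j)$ and $C_j=X([q_j,q_{j+1}])\subset B$. By \eqref{angle}, every $x\in C_j$ satisfies
\begin{equation}\label{arc}
\langle d_j,x-p_j\rangle\ge\kappa\|x-p_j\|,\qquad\langle d_j,p_{j+1}-x\rangle\ge\kappa\|p_{j+1}-x\|.
\end{equation}
In particular, $\beta_j=\langle d_j,p_{j+1}-p_j\rangle\in(0,2R]$. Let
\begin{gather*}
D_h(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle\ge0,\\
\gamma_j=\min\Big\{D_h(x,z):z\in C_j,\ x\in{\rm cl}\bigcup_{i\ge j+2}C_i\Big\}.
\end{gather*}
For such $x$ and $z$, the chosen component of $\nabla h$ is at least $u(q_{j+2})$ at $x$ and at most $u(q_{j+1})<u(q_{j+2})$ at $z$. Since $D_h(x,z)=0$ would imply $\nabla h(x)=\nabla h(z)$, compactness gives $\gamma_j>0$.

\emph{Step 2: the function $g$.} Choose positive numbers $\varepsilon_j$ successively, so that $\|q_{j+1}-q_j\|/\varepsilon_j$ is an integer and
\begin{equation}\label{eps}
\varepsilon_{j+1}\le\tfrac\kappa2\varepsilon_j,\qquad6R\varepsilon_j\le\gamma_j,\qquad6R\varepsilon_{j+1}\le\varepsilon_j\beta_j.
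\end{equation}
Set $c_j=\sum_{i\ge j}\varepsilon_i\beta_i\le4R\varepsilon_j$ and
\[
A_j(x)=c_j-\varepsilon_j\langle d_j,x-p_j\rangle=c_{j+1}-\varepsilon_j\langle d_j,x-p_{j+1}\rangle.
\]
Then $A_j\le6R\varepsilon_j$ on $B$, and $A_j\ge c_{j+1}>0$ on $C_j$ by \eqref{arc}. We claim that, for all $i$ and $j$,
\begin{equation}\label{interp}
A_j(x)-A_i(x)\le D_h(x,z)\qquad\forall x\in C_i,\ z\in C_j.
\end{equation}
This is clear for $i=j$. If $i\ge j+2$, the left side is at most $6R\varepsilon_j\le\gamma_j$. If $j\ge i+2$, then
\[
A_j(x)\le6R\varepsilon_{i+2}\le\varepsilon_{i+1}\beta_{i+1}\le c_{i+1}\le A_i(x).
\]
For adjacent arcs $C_l$ and $C_{l+1}$, write
\[
A_{l+1}(x)-A_l(x)=\varepsilon_l\langle w,x-p_{l+1}\rangle,\qquad w=d_l-\frac{\varepsilon_{l+1}}{\varepsilon_l}d_{l+1}.
\]
The vector $w$ is within $\kappa$ of both $d_l$ and $d_{l+1}$. By \eqref{arc}, $A_{l+1}-A_l$ is nonpositive on $C_l$ and nonnegative on $C_{l+1}$. This proves \eqref{interp}.

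Define
\[
g_0(x)=\sup_{j\ge0,\ z\in C_j}\big\{h(z)+\langle\nabla h(z),x-z\rangle+A_j(x)\big\},\qquad g=\max\{g_0,h+Q\},
\]
where $Q(x)=K(\|x-\bar x\|^2-R^2)$ and $K>0$. Both functions are convex, and
\[
g_0(x)-h(x)\le\sup_jA_j(x)\le c_0+\varepsilon_0(\|x-\bar x\|+R).
\]
Hence $g$ is finite. For large $K$ we have $g=h+Q$ wherever $\|x-\bar x\|\ge2R$. This proves (i) and shows that $F$ has bounded sublevel sets.

\emph{Step 3: the sequence.} Let $x\in C_j$. By \eqref{interp}, the supremum defining $g_0(x)$ is attained at the pair $(j,x)$ and equals $h(x)+A_j(x)$. Since $Q(x)<0<A_j(x)$, we have $g(x)=g_0(x)$. Therefore
\begin{equation}\label{subg}
\nabla h(x)-\varepsilon_jd_j\in\partial g(x)\qquad\forall x\in C_j.
\end{equation}
Traverse the polygon with steps of length $\varepsilon_j$ on the $j$th edge, and let $x^0,x^1,\dots$ be the images under $X$ of the points visited. For a step on the $j$th edge, $Y(x^{k+1})-Y(x^k)=\varepsilon_jd_j$. Then \eqref{subg} at $x^{k+1}$ reads
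\[
\nabla h(x^k)+x^k-x^{k+1}\in\partial g(x^{k+1}),
\]
which is the optimality condition for \eqref{LPM}. The sequence $\{Y(x^k)\}$ contains the nonconvergent subsequence $\{q_j\}$, and $Y$ is continuous on ${\rm cl}\,B$. So $\{x^k\}$ does not converge.
\end{proof}

Theorems \ref{main} and \ref{counter} combine into an exact criterion. In its statement, $f$ and $g$ range over the functions satisfying the standing assumptions.

\begin{theorem}\label{char}
Let $n\ge2$, let $h:\R^n\to\R$ be convex and definable, and let $Z\subset\R^n$ be closed and definable. The following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $h$ is locally polyhedral at every point outside $Z$;
\item[{\rm(ii)}] whenever $f+g+\iota_Z$ is definable, every cDCA sequence has finite length;
\item[{\rm(iii)}] whenever $f+g+\iota_Z$ is definable, every cDCA sequence converges.
\end{itemize}
In particular, every cDCA sequence converges for all $f$ and $g$ if and only if $h$ is polyhedral.
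\end{theorem}

\begin{proof}
Let (iv) be the statement that $\nabla^2h$ vanishes on every open subset of $\R^n\setminus Z$ on which $h$ is $C^2$. Clearly (i) implies (iv), and (ii) implies (iii). If (iv) fails, apply Theorem \ref{counter} with $W=\R^n\setminus Z$. On $Z$ the resulting $g$ is $h$ plus a quadratic, so $f+g+\iota_Z$ is definable and (iii) fails. Thus (iii) implies (iv).

Assume (iv). By Lemma \ref{tame}(ii), $h$ is affine on each of finitely many connected open sets whose union is dense in $\R^n\setminus Z$. By convexity, the corresponding affine functions minorize $h$. Their maximum $h_0$ equals $h$ on that union, and hence on $\R^n\setminus Z$ by continuity. (If $Z=\R^n$, take $h_0=0$.) This gives (i). If $f+g+\iota_Z$ is definable, then $\Phi_Z$ is definable and lower semi-continuous. So Lemma \ref{tame}(i) and Theorem \ref{main} give (ii).

The last assertion is the case $Z=\emptyset$, in which $h=h_0$ everywhere.
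\end{proof}

\begin{remark}
The criterion separates the common DC regularizers, in their usual decompositions \cite{Gotoh,Wen}.

\noindent(i) For the capped $\ell_1$ penalty and for the difference of the $\ell_1$ norm and the largest-$K$ norm, $h$ is polyhedral. No tameness of the loss is needed.

\noindent(ii) For SCAD with breakpoints $\gamma$ and $a\gamma$, the smallest admissible set is $Z=\{x:\gamma\le|x_i|\le a\gamma\text{ for some }i\}$. The loss needs to be tame only there. If some cluster point lies outside $Z$, no tameness is needed at all.

\noindent(iii) For the $\ell_{1-2}$ and logarithmic regularizers tested in \cite{HDR}, the smallest admissible set is $\R^n$.
\end{remark}

\begin{remark}
The condition $\delta<2\lambda/L_f$ cannot be relaxed to equality in Theorem \ref{poly}. Take $n=1$, $g=h=0$, $f(x)=\frac12\dist(x,[-5,5])^2$, $\lambda=L_f=1$ and $\delta=2$. Then $T_k(y)=(y+2x^k)/3$ for $|y|\le5$. If $x^k=(-1)^k$ and the inner loop starts at $y_0=-5x^k$, then $y_1=-x^k$ and $|y_1-y_0|=4=\delta|x^k-x^{k-1}|$. So the method can cycle between $1$ and $-1$.
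\end{remark}

\section{Concluding Remarks}

We have shown that cDCA needs a KL inequality only on the set where $h$ departs from a polyhedral function, and that for definable $h$ and $n\ge2$ this set cannot be reduced. The convergence results hold for every choice of subgradients and of starting points for the inner loop.

Two questions remain open. We have not characterized the non-definable convex functions $h$ for which cDCA converges for all $f$ and $g$. We have also made no attempt to find the best dependence on $n$ and $p$ in Theorem \ref{poly}.

\begin{thebibliography}{00}

\bibitem{AMA}
Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. \textit{SIAM J. Optim.} \textbf{16}, 531--547 (2005)

\bibitem{ABRS}
Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--\L ojasiewicz inequality. \textit{Math. Oper. Res.} \textbf{35}, 438--457 (2010)

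\bibitem{ABS}
Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. \textit{Math. Program.} \textbf{137}, 91--129 (2013)

\bibitem{BB}
Banert, S., Bo\c t, R.I.: A general double-proximal gradient algorithm for d.c. programming. \textit{Math. Program.} \textbf{178}, 301--326 (2019)

\bibitem{BC}
Bauschke, H.H., Combettes, P.L.: \textit{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017

\bibitem{BD}
B\"ohm, A., Daniilidis, A.: Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201 (2020)

\bibitem{BDLS}
Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. \textit{SIAM J. Optim.} \textbf{18}, 556--572 (2007)

\bibitem{BDLM}
Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity. \textit{Trans. Amer. Math. Soc.} \textbf{362}, 3319--3363 (2010)

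\bibitem{BP}
Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. \textit{Math. Program.} \textbf{195}, 553--603 (2022)

\bibitem{BST}
Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \textit{Math. Program.} \textbf{146}, 459--494 (2014)

\bibitem{DDDL}
Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. \textit{J. Geom. Anal.} \textbf{25}, 1211--1239 (2015)

\bibitem{DDD}
Daniilidis, A., Deville, R., Durand-Cartagena, E.: Metric and geometric relaxations of self-contracted curves. \textit{J. Optim. Theory Appl.} \textbf{182}, 81--109 (2019)

\bibitem{DM}
van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. \textit{Duke Math. J.} \textbf{84}, 497--540 (1996)

\bibitem{DT}
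Durand-Cartagena, E., Tyson, J.T.: Metric spaces with small rough angles and the rectifiability of rough self-contracting curves. arXiv:2504.03362 (2025)

\bibitem{Gotoh}
Gotoh, J., Takeda, A., Tono, K.: DC formulations and algorithms for sparse optimization problems. \textit{Math. Program.} \textbf{169}, 141--176 (2018)

\bibitem{HDR}
He, S., Dong, Q.-L., Rassias, M.Th.: Contractive difference-of-convex algorithms. arXiv:2505.10800 (2025)

\bibitem{LHP}
Le Thi, H.A., Huynh, V.N., Pham Dinh, T.: Convergence analysis of difference-of-convex algorithm with subanalytic data. \textit{J. Optim. Theory Appl.} \textbf{179}, 103--126 (2018)

\bibitem{LHP26}
Le Thi, H.A., Huynh, V.N., Pham Dinh, T.: Finding directional stationary points of DC programs. arXiv:2605.15838 (2026)

\bibitem{LP}
Le Thi, H.A., Pham Dinh, T.: DC programming and DCA: thirty years of developments. \textit{Math. Program.} \textbf{169}, 5--68 (2018)

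\bibitem{LPT}
Liu, T., Pong, T.K., Takeda, A.: A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. \textit{Comput. Optim. Appl.} \textbf{73}, 69--100 (2019)

\bibitem{MP}
Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. \textit{Geom. Dedicata} \textbf{38}, 211--227 (1991)

\bibitem{Ochs}
Ochs, P., Chen, Y., Brox, T., Pock, T.: iPiano: inertial proximal algorithm for nonconvex optimization. \textit{SIAM J. Imaging Sci.} \textbf{7}, 1388--1419 (2014)

\bibitem{PL}
Pham Dinh, T., Le Thi, H.A.: Convex analysis approach to DC programming: theory, algorithms and applications. \textit{Acta Math. Vietnam.} \textbf{22}, 289--355 (1997)

\bibitem{Rock}
Rockafellar, R.T.: \textit{Convex Analysis}. Princeton University Press, Princeton, 1970

\bibitem{ST}
Stepanov, E., Teplitskaya, Y.: Self-contracted curves have finite length. \textit{J. London Math. Soc.} \textbf{96}, 455--481 (2017)

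\bibitem{Sun}
Sun, W.Y., Sampaio, R.J.B., Candido, M.A.B.: Proximal point algorithm for minimization of DC functions. \textit{J. Comput. Math.} \textbf{21}, 451--462 (2003)

\bibitem{Wen}
Wen, B., Chen, X., Pong, T.K.: A proximal difference-of-convex algorithm with extrapolation. \textit{Comput. Optim. Appl.} \textbf{69}, 297--324 (2018)

\bibitem{YHT}
Yang, L., Hu, J., Toh, K.-C.: An inexact Bregman proximal difference-of-convex algorithm with two types of relative stopping criteria. arXiv:2406.04646 (2024)

\end{thebibliography}
\end{document}
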